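# FAILURE OF THE NELDER–MEAD METHOD FROM EVERY RATIONAL SIMPLEX ON A SMOOTH STRICTLY CONVEX FUNCTION OF TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKinnon's counterexamples for the Nelder–Mead method pair a function with specially placed initial simplices. This paper shows that special placement is not needed. There is a single infinitely differentiable, strictly convex function of two variables on which the method, with standard coefficients and in exact arithmetic, fails from every nondegenerate simplex with rational vertices. In each case the best function value tends to a limit above the minimum, so every limit point is nonstationary. The rational simplices may be replaced by any countable family of nondegenerate simplices. The function may be taken equal to $x^2+y^2$ outside an arbitrarily small disc about the origin, and its Hessian is positive definite off a countable set. It can also be chosen so that any prescribed rate of convergence to the minimizer is attained only from a meagre set of real simplices.

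**Key words.** Nelder–Mead method, direct search, initial simplex, convex function, counterexample

**AMS subject classifications.** 65K05, 90C56

## 1. Introduction.

The simplex method of Nelder and Mead [7] remains a popular way to minimize a function without derivatives, although little has been proved about it; see Wright [9]. Lagarias et al. [5] showed that on a strictly convex function of two variables with bounded level sets the simplex diameters tend to zero. McKinnon [6] showed that the simplices can nevertheless shrink to a nonstationary point, on functions with as many as three continuous derivatives. His mechanism is an endless sequence of inside contractions toward one fixed vertex.

McKinnon's initial simplices are special. For his differentiable functions they form a four-dimensional set in the six-dimensional space of simplices [6, section 5]. In each of them two differences of $y$ coordinates are in the ratio $(1-\sqrt{33})/8$, so none has rational vertices. Since the method is affine invariant, any one simplex can be made bad by changing the function. One might still hope that, for a given smooth convex function, it is enough to try several of the simplices which can be written down. Can one function defeat all of them?

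It can. Say that the method *fails* if the best function value tends to a limit greater than $\min f$. Given any countable family of nondegenerate simplices in the plane, Theorem 5.1 produces a $C^\infty$ strictly convex function with bounded level sets on which the method fails from every member of the family. The family may consist of all such simplices with rational, algebraic, or computable vertices. In particular the failing simplices can be dense, and they can include arbitrarily small, well-shaped simplices arbitrarily near the minimizer.

Throughout, there are two variables, simplices are nondegenerate, and arithmetic is exact. One step of the method is as follows. Order the vertices as $(b,s,w)$, with $f(b)\le f(s)\le f(w)$, and put
$$r=b+s-w,\qquad e=\tfrac32(b+s)-2w.$$

- If $f(r)<f(b)$, replace $w$ by $e$ when $f(e)<f(b)$ (expansion), and by $r$ otherwise (reflection).
- If $f(b)\le f(r)<f(s)$, replace $w$ by $r$ (reflection).
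- If $f(s)\le f(r)<f(w)$, replace $w$ by $c=\frac14(b+s)+\frac12r$, provided $f(c)\le f(r)$ (outside contraction).
- If $f(w)\le f(r)$, replace $w$ by $c=\frac14(b+s)+\frac12w$, provided $f(c)<f(w)$ (inside contraction).

If a proviso is violated, the simplex is shrunk by half toward $b$. This cannot happen when $f$ is strictly convex, or when $f$ is convex and $f(b)<f(s)$. The results also cover the usual variant, in which an expansion requires $f(e)<f(r)$. Ties in the ordering are settled by a fixed rule which uses only the outcomes of comparisons, such as the rule in [5].

Among later results, Lagarias, Poonen, and Wright [4] proved that the planar method without expansions converges to the minimizer of any $C^2$ function with bounded level sets and everywhere positive definite Hessian. Their use of a ratio of area to a power of width is borrowed in section 2. Kelley [3] proposed a test for stagnation and a restart, and Galántai [2] studied convergence and failure through infinite matrix products. Two general ideas used here also come from elsewhere. Choosing the function in response to the run is the resisting oracle idea of Nemirovsky and Yudin [8]. Bolte and Pauwels [1] build convex counterexamples for other algorithms from nested level sets, with a final flattening at the minimum.

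Sections 2 and 3 prepare a tool: a smooth function which traps a prescribed simplex while approximating a prescribed kink. Section 4 shows that any successful run can be diverted into such a trap by changing the function arbitrarily close to its minimizer. Section 5 makes infinitely many such changes, and section 6 treats simplices outside the countable family.

## 2. Analysis of a recurring pattern of steps.

McKinnon proved that his contractions cannot continue forever at a nonstationary point of a $C^\infty$ function. They will therefore be used in finite stretches, alternating with expansions. Each of his contractions halves the area but costs only about 16% of the width, while an expansion doubles the area and gains about 69% in width. The area can thus decay geometrically while the width decays slowly. This section describes the steps, without yet specifying a function.

Put
$$\lambda=\frac{1+\sqrt{33}}8\approx0.84307,\qquad \mu=\frac{1-\sqrt{33}}8\approx-0.59307,\qquad \kappa=\frac1{2\lambda^2}<1.$$
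The notation $u\lesssim v$ means $u\le Cv$ for an absolute constant $C>0$, and $u\asymp v$ means $u\lesssim v\lesssim u$. In this section the constants do not depend on the parameters $N$, $A$, and $M$.

Let $x,y$ be affine coordinates. For an ordered simplex $(b,s,w)$ write
$$P=w-s,\quad Q=s-b,\quad p=x(P),\quad q=x(Q),\quad P\wedge Q=x(P)y(Q)-y(P)x(Q).$$
Four kinds of step are named below, with $c$ the inside contraction point. The *refused point* is the trial point which will have to be given a high function value.

| step | new $(b,s,w)$ | new $(P,Q)$ | refused point |
|---|---|---|---|
| R | $(r,b,s)$ | $(Q,\ P)$ | $e=b-2P-Q/2$ |
| I | $(b,s,c)$ | $(P/2-Q/4,\ Q)$ | $r=b-P$ |
| J | $(b,c,s)$ | $(Q/4-P/2,\ P/2+3Q/4)$ | $r=b-P$ |
| E | $(e,b,s)$ | $(Q,\ 2P+Q/2)$ | none |

These steps multiply $P\wedge Q$ by $-1,\frac12,-\frac12,-2$, respectively. McKinnon's step is J, whose matrix has eigenvalues $\lambda$ and $\mu$. Sequences of steps are read from left to right.

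Call a simplex *ready* if $q>0$ and $1/40\le p/q\le1/3$. Its *size* is $d=q$ and its *thickness* is $\Theta=|P\wedge Q|/q^2$.

**LEMMA 2.1.** *There are absolute constants $N_0,A_0$ with the following property. Take a ready simplex with best vertex $b_0$, size $d$, and thickness $\Theta$, an integer $N\ge N_0$, and $A\ge A_0$. Then there are a finite sequence of steps* R, I, J *beginning with* $\mathrm J^N$, *a linear function $U=y+\gamma x$, and numbers $\xi$, $\ell>0$, $\sigma>0$ such that:*

(a) *The last simplex has $x(b)=\xi$, $q=\ell$, $p=t\ell$ with $7/6\le t<5/2$, $U(Q)=\sigma\ell$, and $U(P)=\sigma\ell/4$.*

(b) *$\sigma\asymp A\Theta$, $\ell\lesssim\lambda^Nd$, and $0\le x(b_0)-\xi\lesssim\lambda^Nd$. The number of steps and $d/\ell$ are bounded in terms of $N$ and $A$.*

(c) *Every simplex has $x(b)\ge\xi$, $\ p,q\gtrsim\ell$, and $U(P)/p\asymp U(Q)/q\asymp\sigma$. After the first $N$ steps, $p,q\lesssim\lambda^Nd$.*

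(d) *At every step the refused point $v$ satisfies $\xi-x(v)\gtrsim x(w)-\xi$.*

Such a sequence will be called a *stop*.

*Proof.* Assume $x(b_0)=0$. The sequence has three parts.

*First part.* Apply $\mathrm J^N$. A step J sends $\varrho=p/q$ to $(1-2\varrho)/(3+2\varrho)$ and multiplies $q$ by $3/4+\varrho/2$. The first map sends $[1/40,1/3]$ into itself with Lipschitz constant at most $8/9$. Its fixed point is $1/\lambda-1$, at which $3/4+\varrho/2=\lambda$.

Hence after $n$ steps $p_n\asymp q_n\asymp\lambda^nd$, and $p_n/(\lambda^nd)$ converges uniformly over ready simplices. The refused points have $x=-p_n$, $n<N$. Since $1/\lambda>1.18$, a large $N_0$ gives
$$p_n\ge1.16\,p_N\qquad(n<N).\tag{2.1}$$

*Second part.* Apply $\mathrm{R\,I^3J\,R\,I^3J\,R\,I^3}$. Note that $\mathrm I^3$ replaces $p$ by $p/8-7q/16$. In units of $p_N$, the values tend uniformly as $N\to\infty$ to the following limits, which are shown rounded. The first limit of $q$ is $(5+\sqrt{33})/2$.

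| after | $x(b)$ | $p$ | $q$ | largest refused $x$ |
|---|---|---|---|---|
| start | $0$ | $1$ | $5.37228$ | |
| R | $-1$ | $5.37228$ | $1$ | $-4.686$ |
| I³ | $-1$ | $0.23404$ | $1$ | $-1.968$ |
| J | $-1$ | $0.13298$ | $0.86702$ | $-1.234$ |
| R | $-1.13298$ | $0.86702$ | $0.13298$ | $-1.699$ |
| I³ | $-1.13298$ | $0.05020$ | $0.13298$ | $-1.300$ |
| J | $-1.13298$ | $0.00815$ | $0.12484$ | $-1.183$ |
| R | $-1.14113$ | $0.12484$ | $0.00815$ | $-1.212$ |
| I³ | $-1.14113$ | $0.01204$ | $0.00815$ | $-1.169$ |

For large $N_0$ it follows that $p\asymp q\asymp p_N$ throughout this part, that all its refused points have $x\le-1.16\,p_N$, and that its last simplex $T_0$ satisfies
$$1\le p/q<5/2,\qquad x(b)-(2p+q)/3\ge-1.155\,p_N.\tag{2.2}$$

*Third part.* Suppose $T_n$ has $x(b)=z_n$, $q=a_n$, and $p=t_na_n$, with $1\le t_n<5/2$. Obtain $T_{n+1}$ by the block IR if $t_n>13/10$, and by the block IRI otherwise. Then
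$$a_{n+1}=\frac{2t_n-1}4a_n\in[a_n/4,a_n),\qquad z_{n+1}=z_n-a_{n+1},$$
and in the two cases
$$t_{n+1}=\frac4{2t_n-1}\quad\text{or}\quad t_{n+1}=\frac2{2t_n-1}-\frac14.\tag{2.3}$$
Thus $1\le t_{n+1}<5/2$ again. Every refused point of the block has $x\le z_n-t_na_n$.

Put $\zeta_n=z_n-(2t_n+1)a_n/3$. The block IR gives $\zeta_{n+1}=\zeta_n$, and IRI gives $\zeta_{n+1}=z_n-(14t_n+1)a_n/24>\zeta_n$. The difference $\zeta_{n+1}-(z_n-t_na_n)$ is therefore $(t_n-1)a_n/3$ or $(10t_n-1)a_n/24$. In both cases
$$\zeta_{n+1}-(z_n-t_na_n)\ge a_n/10.\tag{2.4}$$

Let $\Theta_n$ be the value of $|P\wedge Q|/(pq)$ at $T_n$, so that $\Theta_0\asymp\kappa^N\Theta$. Each step I in a block starts with $1\le p/q\le4$, and multiplies this quantity by $2p/(2p-q)\in[8/7,2]$. Hence $8/7\le\Theta_{n+1}/\Theta_n\le4$. Each block also reverses the sign of $P\wedge Q$.

At least one of $t_n,t_{n+2},t_{n+4}$ is at least $7/6$. Indeed, if $t_n<7/6$, then $5/4<t_{n+1}\le7/4$ by (2.3). If also $t_{n+2}<7/6$, then $t_{n+1}\le13/10$, so $t_{n+2}<13/12$. This gives $41/28<t_{n+3}\le7/4$ and $t_{n+4}\ge8/5$.

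End the stop at the first index $n_*$ for which
$$\Theta_{n_*}\ge A\Theta,\qquad P\wedge Q>0,\qquad t_{n_*}\ge7/6.$$
If $A_0$ is large, the preceding facts give $\Theta_{n_*}\le4^6A\Theta$ and $n_*\lesssim N+\log A$. Put $\xi=z_{n_*}$, $\ell=a_{n_*}$, and $t=t_{n_*}$. Choose $\gamma$ so that $U(Q)=4U(P)$ at the last simplex, which is possible because $4p\ne q$. Put $\sigma=U(Q)/\ell$. Then $P\wedge Q=(t-\frac14)\sigma\ell^2$, so $\sigma=\Theta_{n_*}t/(t-\frac14)$. Since $\xi\ge\zeta_{n_*}\ge\zeta_0$, parts (a) and (b) follow.

Part (d) follows from (2.1) and (2.2) in the first two parts of the stop. In the third it follows from (2.4), because $\xi\ge\zeta_{n+1}$ and $x(w)-\xi\le6a_n$ during block $n$.

In (c) only the slopes $U(P)/p$ and $U(Q)/q$ remain to be estimated. At the last simplex they lie in $[\sigma/10,\sigma]$. The inverses of I and R have nonnegative entries, so the same holds throughout the third part.

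Let $\beta$ be the initial value of $U(Q)/q$. The function $U-\beta x$ vanishes on the initial $Q$ and has modulus $\Theta d$ on the initial $P$. The $n$th power of the matrix of J is $O(\lambda^n)$, so all slopes in the first two parts equal $\beta+O(\Theta)$. These include the slopes at $T_0$. Since $\sigma\ge A_0\Theta$, they all lie in $[\sigma/20,2\sigma]$ when $A_0$ is large. ∎

A stop is followed by a *flight*, which begins with the steps JEIJ. Let $b,P,Q$ refer to the last simplex of the stop. The trial points, relative to $b$, are as follows.

| step | point | $x/\ell$ | $U/(\sigma\ell)$ |
|---|---|---|---|
| J | $r=-P$ | $<-1$ | refused |
| | $c=P/2+3Q/4$ | $>0$ | $7/8$ |
| E | $r=P/2-Q/4$ | $>0$ | $-1/8$ |
| | $e=3P/4-7Q/8$ | in $[0,1)$ | $-11/16$ |
| I | $r=P/4-13Q/8$ | $<-1$ | refused |
| | $c=7P/16+5Q/32$ | $>0$ | $17/64$ |
| J | $r=5P/16-33Q/32$ | $<-1/4$ | refused |
| | $c=13P/32-9Q/64$ | in $[1/3,7/8)$ | $-5/128$ |

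Call the resulting simplex $(v_2,v_1,v_0)$. Thus $v_0$ is the old best vertex, $v_1$ is the last contraction point, and $v_2$ is the expansion point. Next come $M$ expansions, producing $v_3,\dots,v_{M+2}$. The differences $D_j=v_{j+1}-v_j$ satisfy
$$D_{j+2}=\tfrac12D_{j+1}+2D_j.\tag{2.5}$$

The flight ends with a *turn*, consisting of a reflection, an outside contraction, and a step I. With
$$b'=v_{M+2},\qquad Q'=D_M,\qquad P'=\tfrac14D_{M+1}-\tfrac38D_M,$$
these three steps produce the ordered simplices
$$(b',\,b'+Q',\,v_{M+1}),\qquad (b',\,b'+Q',\,b'+\tfrac32Q'+2P'),\qquad (b',\,b'+Q',\,b'+Q'+P').\tag{2.6}$$
Here $v_{M+1}=b'-\frac32Q'-4P'$. The reflection points tried in the two contractions are $b'+\frac52Q'+4P'$ and $b'-\frac12Q'-2P'$.

**LEMMA 2.2.** *There is an absolute constant $M_0$ such that, for $M\ge M_0$ and $d'=x(D_M)$:*

(a) *$-U(D_j)\asymp(2\lambda)^j\sigma\ell$ for all $j$.*

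(b) *$d'\asymp(2\lambda)^M\ell\asymp x(b')-\xi$, and $\xi\le x(v_j)\le x(b')-d'$ for $j\le M+1$.*

(c) *The last simplex of the flight is ready, with size $d'$ and thickness $\asymp\kappa^M\sigma$.*

*Proof.* The recurrence (2.5) has positive coefficients and characteristic roots $2\lambda$ and $2\mu$. Also $U(D_0)=-5\sigma\ell/128$ and $U(D_1)=-83\sigma\ell/128$. This proves (a).

Put $x_j=x(v_j)-\xi$. By (2.5),
$$x_{j+2}=\tfrac12x_{j+1}+2x_j+x_2-\tfrac12x_1.$$
Since $x_0=0$ and $x_2\ge0$, the numbers $x_3,x_4,x_5,x_6$ are at least $\frac32x_1,\frac14x_1,\frac{21}8x_1,\frac{21}{16}x_1$. Induction gives $x_j\ge x_1$ for $j\ge5$, so every $x_j$ is nonnegative. Solving (2.5) gives
$$x(D_j)=\beta(2\lambda)^j+O(\ell|2\mu|^j),\qquad \beta=\frac{x_2+(|2\mu|-1)x_1}{2\lambda-2\mu}\asymp\ell.$$
For large $M$ this proves (b) and gives $1.6\le x(D_{M+1})/d'\le1.8$. Hence $1/40\le x(P')/x(Q')\le3/40$. Finally $|P'\wedge Q'|\asymp2^M\sigma\ell^2$, which proves (c). ∎

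## 3. Smooth functions which cause the pattern.

Fix a $C^\infty$ convex function $h$ on $\mathbb R$ with $h(t)=\max(t,0)$ for $|t|\ge1$. Then $0\le h'\le1$ and $0\le h(t)-\max(t,0)\le1$. For a solid triangle $S$ with best vertex $b$, let $H(S)$ be the hexagon $\{b+v-v':v,v'\in S\}$. Note that whether $S$ is ready depends only on the coordinate $x$.

**THEOREM 3.1.** *There is an absolute constant $\phi_0\ge1$ with the following property. Let $S$ be a ready simplex with $x(b)=0$, and let $\phi\ge\phi_0$. Then $\max(x,-\phi x)$ can be approximated uniformly on any compact set by $C^\infty$ convex functions $\psi$ such that:*

(a) *Started from $S$, the method meets no ties, evaluates $\psi$ only in $H(S)$, and converges to a point $\hat v$ with $\nabla\psi(\hat v)\ne0$.*

(b) *The Hessian of $\psi$ is positive definite except at $\hat v$.*

*Proof.* Rescale $x$ and choose $y$ so that $b=(0,0)$, $s=(1,0)$, and $w=(1+p,1)$. Then $S$ has size and thickness 1.

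*The steps.* Alternate stops and flights forever. The first stop has parameters $N_1,A_1$, which will be chosen last. All later stops have the same parameters $N,A_0$, and flight $k$ has parameter $M_k$. Attach the index $k$ to the quantities of stop $k$. For large $N$, the two lemmas give
$$\sigma_{k+1}\asymp\kappa^{M_k}\sigma_k,\qquad \xi_{k+1}-\xi_k\asymp d_{k+1}\asymp(2\lambda)^{M_k}\ell_k,\qquad \gamma_{k+1}-\gamma_k\asymp\sigma_k.\tag{3.1}$$
For the last relation, evaluate $U_{k+1}-U_k$ on the edge $Q'$ of flight $k$. On that edge $U_{k+1}\asymp\sigma_{k+1}d_{k+1}$ and $-U_k\asymp\sigma_kd_{k+1}$.

Each $M_k$ will be one of two integers $M'<M''$. First choose $M'$ so large that $M_k\ge M'$ implies $\sigma_{k+1}\le\sigma_k/2$. Next choose $N$ so large that $M_k=M'$ implies $\ell_{k+1}\le\ell_k/4$. Then choose $M''$ so large that $M_k=M''$ implies $\ell_{k+1}\ge\ell_k$. These choices are possible by (3.1) and Lemma 2.1(b). The verification below imposes further absolute lower bounds on $M'$ and $N$.

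Take $M_k=M'$ if $\ell_k>\ell_1/k^2$, and $M_k=M''$ otherwise. Then $k^2\ell_k/\ell_1$ changes by bounded factors, does not increase when above 1, and does not decrease otherwise. It therefore stays between two positive constants. Thus $\xi_k$ and $\gamma_k$ increase to finite limits $\xi_\infty$ and $\gamma_\infty$. Lemma 2.1(c), applied to the initial edge $Q=(1,0)$, and (3.1) give $\gamma_1\asymp\gamma_\infty\asymp\sigma_1\asymp A_1$.

*A function with kinks.* Put $\gamma_0=-\phi\gamma_\infty$ and
$$F(x,y)=y+\gamma_0(x-\xi_1)+\sum_{k\ge1}(\gamma_k-\gamma_{k-1})\max(x-\xi_k,0).\tag{3.2}$$
Up to an additive constant, $F-U_k$ is a convex function of $x$ which vanishes on $[\xi_k,\xi_{k+1}]$. To the right its slope lies between $0$ and $\gamma_\infty-\gamma_k\lesssim\sigma_k$. To the left it is at least $(\gamma_k-\gamma_{k-1})(\xi_k-x)$. Two rules follow.

(i) If $x(v)\ge x(v')\ge\xi_k$, then $F(v)-F(v')\ge U_k(v-v')$.

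(ii) If $\xi_k-x(v)\gtrsim\Delta$, $\ 0\le x(v')-\xi_k\lesssim\Delta$, and $|U_k(v-v')|\lesssim\sigma_k\Delta$, then $F(v)-F(v')\ge\sigma_k\Delta$.

Rule (ii) is needed only with the absolute constants supplied by section 2. It holds because $(\gamma_k-\gamma_{k-1})/\sigma_k$ is as large as desired, for all $k$, when $M'$ and $\phi_0$ are large.

These rules show that the method takes the prescribed steps on $F$. There are four cases.

1. *Stop $k$.* Rule (i) and Lemma 2.1(c) show that every simplex is correctly ordered. They also give $F(c)<F(w)$ in each contraction, since $w-c=P/2+Q/4$. Rule (ii) with $\Delta=x(w)-\xi_k$ shows that each refused point is worse than $w$.

2. *The steps* JEIJ *of flight $k$.* For large $M'$, all the vertices and all the trial points which are not refused lie in the strip $\xi_k\le x\le\xi_{k+1}$. Their order is given by the second numerical table of section 2, the starting vertices having values $0,1,5/4$. Rule (ii) with $\Delta=\ell_k$ deals with the refused points.

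3. *The expansions.* Write $M=M_k$. The reflection point tried before $v_{j+3}$ is $r=\frac14(v_{j+1}+v_{j+2})+\frac12v_{j+3}$. It satisfies $r-v_{j+2}=D_j$ and $v_{j+3}-r=D_j+\frac12D_{j+1}$. Lemma 2.2(a) therefore gives $U_k(v_{j+3})<U_k(r)<U_k(v_{j+2})$. By Lemmas 2.1(b) and 2.2(b), for large $N$ all these points except $v_{M+2}$ lie in the same strip. At $v_{M+2}$ the excess of $F$ over its affine formula on the strip is $O(\sigma_k\lambda^Nd_{k+1})$. For large $N$ this is less than half the corresponding decrease in $U_k$, which is $\gtrsim\sigma_kd_{k+1}$.

4. *The turn.* Use the rules with index $k+1$. By (i), the values of $F$ increase along
$$b',\quad b'+Q',\quad b'+Q'+P',\quad b'+\tfrac32Q'+2P',\quad b'+\tfrac52Q'+4P'.$$
By (ii) with $\Delta=d_{k+1}$, both $v_{M+1}$ and $b'-\frac12Q'-2P'$ are worse than all five points. This gives (2.6).

The verification applies to both expansion rules. From now on $M',N,M''$ are fixed absolute constants, so
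$$\ell_k\asymp\ell_1/k^2,\qquad \sigma_k\lesssim\sigma_{k+1}\le\sigma_k/2.\tag{3.3}$$
Call flight $k$ together with stop $k+1$ *cycle $k$*. The verification shows that any two values compared in cycle $k$ differ by $\gtrsim\sigma_k\ell_k$.

*Location of the trial points.* The first $N_1$ steps evaluate $F$ only in $H(S)$. By Lemma 2.1(b) and (c), the rest of the first stop lies within $O(A_1\lambda^{N_1})$ of the origin.

Cycle $k$ has a bounded number of steps, and its initial edges satisfy $|x|\lesssim\ell_k$ and $|y|=|U_k-\gamma_kx|\lesssim A_1\ell_k$. Hence the simplices converge to a point $\hat v$, and the trial points of cycle $k$ satisfy
$$|x(v)-\xi_k|\lesssim\ell_k,\qquad \|v-\hat v\|\lesssim A_1\ell_1/k.\tag{3.4}$$
All trial points are therefore in $H(S)$ when $A_1\lambda^{N_1}$ is small.

*Smoothing.* For small $\delta>0$, obtain $F_\delta$ from (3.2) by replacing $\max(x-\xi_k,0)$ with
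$$\delta\ell_k\,h\bigl((x-\xi_k)/(\delta\ell_k)\bigr).$$
With the parameters fixed, (3.3) shows that the $j$th derivative of the $k$th term is $O(2^{-k}k^{2j})$ on compact sets. So $F_\delta$ is convex and $C^\infty$.

By (3.1), (3.3), and (3.4), a trial point of cycle $k$ is affected only by replacements with index at least $k-O(1)$. Its value therefore changes by $O(\delta\phi\sigma_k\ell_k)$.

Let $\rho(t)=0$ for $t\le0$, and let $\rho''(t)=\exp(-1/t)$ for $t>0$, with $\rho'(0)=0$. Put
$$\psi(v)=\bigl(F_\delta(v)+\delta\rho(\|v-\hat v\|^2)\bigr)/\gamma_\infty.$$
This function satisfies (b), and $\partial\psi/\partial y=1/\gamma_\infty$ at $\hat v$. By (3.4), on cycle $k$ the values of $\rho$ are $O(\exp(-ak^2))$ for some $a>0$. By (3.3), the margins $\sigma_k\ell_k$ decay at most exponentially. Thus a small enough $\delta$ preserves every comparison in every cycle, as well as the finitely many comparisons of the first stop. This proves (a).

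Finally, $|\xi_1|,|\xi_\infty|\lesssim\lambda^{N_1}$, so
$$|F/\gamma_\infty-\max(x,-\phi x)|\lesssim|y|/A_1+\phi\lambda^{N_1}.$$
The approximation follows on taking $A_1$ large, then $N_1$ large, and then $\delta$ small. ∎

## 4. Diverting a successful run.

Nothing is assumed about the shapes of the simplices in a run which approaches the minimizer. This section shows that, whatever they are, the run can be steered to a ready simplex by a change inside an arbitrarily low sublevel set.

**LEMMA 4.1.** *Let $f$ be strictly convex, and suppose that no vertex of the current simplex lies in $K=\{f\le\alpha\}$. Then every comparison in the next step, including the reordering, involves a point outside $K$, with one exception. The variant may compare $e$ with $r$ when both lie in $K$, and it then accepts one of them.*

*Proof.* There are no shrinks. Every comparison involves a current vertex, except those of $c$ with $r$ and of $e$ with $r$. In the first of these $f(r)\ge f(s)$, so $r\notin K$. ∎

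Let $\mathcal F$ be the class of $C^\infty$ convex functions on $\mathbb R^2$ with bounded level sets whose Hessian is positive definite except at finitely many points. These functions are strictly convex. Let $\Omega(S)$ be the countable set of rational affine combinations of the vertices of $S$. It contains every trial point of every run from $S$.

**THEOREM 4.2.** *Let $f\in\mathcal F$, let $\alpha>\min f$, and let $S$ be any simplex. Fix one of the two expansion rules. Then there is $\tilde f\in\mathcal F$, with $\tilde f\ge f$ everywhere and $\tilde f=f$ on $\{f\ge\alpha\}$, on which the method fails from $S$. If $f$ is one-to-one on $\Omega(S)$, the failing run meets no ties.*

*Proof.* If the method already fails on $f$, take $\tilde f=f$. Otherwise choose $\epsilon\in(\min f,\alpha)$ outside $f(\Omega(S))$, so close to $\min f$ that $K=\{f\le\epsilon\}$ contains at most one vertex of $S$. Let $b$ be the first vertex of the run to lie in $K$. Then $f(b)<\epsilon$.

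Choose an affine function $x$ which vanishes at $b$ and is one-to-one on $\Omega(S)$. This excludes only countably many directions. For $\eta>0$ put
$$u_\eta=\epsilon+\eta^2\max(x,-x/\eta),\qquad f_\eta=\max(f,u_\eta).$$
For any two points of $\Omega(S)$, the comparison of their $f_\eta$ values has the same outcome for all small $\eta$. These outcomes define the following *limiting ranking*, from best to worst:

1. the point $b$;
2. the points of $K$ with $x>0$, by increasing $x$;
3. the points of $K$ with $x<0$, by increasing $|x|$;
4. the points outside $K$, by increasing $f$.

Run the method from $S$ with this ranking. By Lemma 4.1 it takes the same steps as on $f$ until $b$ becomes a vertex. In the exceptional comparison the accepted point is $b$, which is ranked first. Thereafter $b$ remains the best vertex, and there are no expansions. There are no shrinks either, because each $f_\eta$ is convex and $b$ is strictly best.

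Take $b$ as origin. A reflection sends $(s,w)$ to $(s-w,s)$ and strictly improves the second vertex. This map has order six, so six reflections cannot occur in succession. Hence there are infinitely many contractions. The run now passes through three stages.

*All vertices enter $K$.* While $w\notin K$, a reflection does not increase $f(s)+f(w)$. A contraction point has the form $\frac14b+\frac14s+\frac12v$, where $v$ is $w$ or $r$ and $f(s),f(v)\le f(w)$. By convexity,
$$f(c)\le f(w)-\tfrac14\bigl(\epsilon-f(b)\bigr).$$
Since $f$ is bounded below, eventually $w\in K$. From then on all vertices lie in $K$.

*The vertices $s$ and $w$ reach the side $x>0$.* Suppose instead that $x(w)<0$ forever. The ranking gives $x(s)>x(w)$, so $x(r)>0$. Consider a step with $r\in K$. If $x(s)<0$, then $r$ is accepted. If $x(s)>0$, the outside contraction point $\frac34s-\frac12w$ is accepted. Either way the number of vertices with $x>0$ increases, so there are at most two such steps.

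Thus eventually $r\notin K$ at every step, and every step replaces $w$ by $\frac14s+\frac12w$. If both vertices other than $b$ are replaced infinitely often, they tend to $b$, and so does $r$. Otherwise $s$ is eventually fixed, and $w$ and $r$ both tend to $(b+s)/2$. Either limit of $r$ is interior to $K$, which is a contradiction.

*The simplex becomes ready.* Once $0<x(s)<x(w)$, we have $x(r)<0$, and all further steps are inside contractions. They are of type I while $p/q>1/2$, and each of these at least halves $p/q$. The value $p/q=1/2$ is excluded by the choice of $x$. From then on the steps are of type J. After two of them $1/11<p/q<1/3$, and the simplices remain ready and shrink to $b$.

Stop this run at a ready simplex $S'$ for which $H(S')$ lies in the interior of $K$. Only finitely many points have been tried. Choose $\eta\le1/\phi_0$ so small that $f_\eta$ gives the same outcomes for all comparisons made so far. Require also that $u_\eta<f$ at the points tried outside $K$ and on the compact set $\{\alpha\le f\le\alpha+1\}$.

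Apply Theorem 3.1 to $S'$ with $\phi=1/\eta$. It gives a function $u=\epsilon+\eta^2\psi$ as close as desired to $u_\eta$ on $L=\{f\le\alpha+1\}$. Define
$$\tilde f=f+\delta\,h\bigl((u-f)/\delta\bigr)\ \text{ on }L,\qquad \tilde f=f\ \text{ elsewhere}.$$
When the approximation is close and $\delta>0$ is small, the following hold.

- $\tilde f=f$ on $\{f\ge\alpha\}$ and at the points tried outside $K$. Thus $\tilde f$ is smooth, and any ties among those points are preserved.
- $\tilde f$ is close enough to $f_\eta$ on $L$ to preserve the remaining comparisons, all of which are strict.
- $\tilde f=u$ near $H(S')$, because $f<\epsilon\le u_\eta$ on this compact set.

The run on $\tilde f$ therefore reaches $S'$ and then converges to the nonstationary point $\hat v$. Its only possible ties are between points of $\Omega(S)$ with equal values of $f$.

On $L$ the Hessian of $\tilde f$ is
$$(1-h')\nabla^2f+h'\nabla^2u+\delta^{-1}h''\,\nabla(u-f)\nabla(u-f)^T.$$
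This is positive definite wherever both $\nabla^2f$ and $\nabla^2u$ are. Since $\tilde f\ge f$, its level sets are bounded. Hence $\tilde f\in\mathcal F$. ∎

## 5. One function for all simplices in a countable family.

A failing run stays above some level, so it cannot detect later changes made below that level. This allows Theorem 4.2 to be applied repeatedly.

**THEOREM 5.1.** *Let $f_0$ be a $C^\infty$ function on $\mathbb R^2$ with bounded level sets and positive definite Hessian, and let $B$ be a neighborhood of its minimizer. Let $\mathcal S$ be a countable family of nondegenerate simplices. Then there is a $C^\infty$ strictly convex function $f$ with bounded level sets such that:*

(a) *$f=f_0$ outside $B$.*

(b) *The Hessian of $f$ is positive definite except on a countable set, which can accumulate only at the minimizer.*

(c) *With either expansion rule, the method fails from every simplex in $\mathcal S$. Every limit point of each of these runs is nonstationary.*

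*Proof.* List the simplices as $S_1,S_2,\dots$, including each with every initial labelling and with each expansion rule. Add further simplices if the list is finite. Choose $\alpha_0>\min f_0$ so that $K_0=\{f_0\le\alpha_0\}\subset B$.

Given $f_{j-1}$ and $\alpha_{j-1}$, let $f_j$ be supplied by Theorem 4.2 for $S_j$. It equals $\alpha_{j-1}$ on the boundary of $K_{j-1}$, so $\min f_j<\alpha_{j-1}$ by strict convexity. Choose $\alpha_j>\min f_j$ below both $\alpha_{j-1}$ and the limiting best value of the run from $S_j$. Take it so close to $\min f_j$ that $K_j=\{f_j\le\alpha_j\}$ has diameter less than $1/j$.

Since $f_j\ge f_{j-1}$, the set $K_j$ lies in the interior of $K_{j-1}$. These sets shrink to a point $v^*$.

For $i\ge j$ we have $f_i=f_j$ outside $K_j$, and hence $f_i\le\alpha_j$ on $K_j$ by convexity. The increasing sequence $f_i$ therefore has a finite convex limit $f_\infty$, with
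$$f_\infty=f_j>\alpha_j\ \text{ outside }K_j,\qquad f_\infty\le\alpha_j\ \text{ on }K_j.\tag{5.1}$$
Its unique minimizer is $v^*$, and $\alpha_j\downarrow f_\infty(v^*)$ by continuity. Near any other point it coincides with some $f_j$.

The run from $S_j$ on $f_j$ has no vertex in $K_j$. By Lemma 4.1, each of its comparisons involves a point outside $K_j$. By (5.1), each has the same outcome for $f_\infty$. So the method fails on $f_\infty$ from every $S_j$.

It remains to obtain smoothness at $v^*$. For $j\ge0$, let $\chi_j$ be a smooth convex function which vanishes for $t\le\alpha_{j+1}$ and has slope 1 for $t\ge\alpha_j$. Then $\chi_j\circ f_\infty$ vanishes near $v^*$, so it is $C^\infty$ on the whole plane.

Choose weights $\omega_j>0$ with sum 1 so that, for $j\ge1$, the derivatives of $\omega_j\chi_j\circ f_\infty$ of orders $0,\dots,j$ are bounded by $2^{-j}$ on the disc of radius $j$ about the origin. Put $\chi=\sum_j\omega_j\chi_j$. Then $\chi\circ f_\infty$ is $C^\infty$. The function $\chi$ is convex, has positive derivative above $\min f_\infty$, and has slope 1 above $\alpha_0$.

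Let $f$ be $\chi\circ f_\infty$ plus the constant which makes (a) hold. Away from $v^*$,
$$\nabla^2f=\chi'\nabla^2f_\infty+\chi''\nabla f_\infty\nabla f_\infty^T.$$
This proves (b). It also shows that the convex function $f$ is not affine on any segment, so it is strictly convex. Since $f$ and $f_\infty$ rank all points alike, the runs are unchanged. Their limit points have values above the minimum and are therefore nonstationary. ∎

Taking $f_0=x^2+y^2$ and letting $\mathcal S$ consist of all nondegenerate simplices with rational vertices gives the result in the title.

## 6. Simplices outside the family.

A simplex close to a failing one may escape, but it can be delayed for a long time. When the failing simplices are dense, these delays affect a generic simplex in the sense of Baire category. Write $b_n(S)$ for the best vertex after $n$ steps from $S$.

**THEOREM 6.1.** *The function in Theorem 5.1 can be chosen to have the following further property, where $v^*$ is its minimizer. For every positive sequence $\epsilon_n\to0$ and either expansion rule, the nondegenerate simplices $S$ for which*
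$$\|b_n(S)-v^*\|=O(\epsilon_n)$$
*form a meagre subset of $\mathbb R^6$.*

*Proof.* Any $g\in\mathcal F$ is one-to-one on $\Omega(S)$ for almost every $S$. To see this, take two different rational affine combinations $v,v'$ of the vertices. The linear map $S\mapsto(v,v')$ is onto $\mathbb R^4$. The set on which $g(v)=g(v')$ is null, since the level curves of $g$ are null. There are only countably many such pairs.

Fix a countable base of nonempty open sets of simplices. Interleave the construction in section 5 with one extra stage for each basic set and each expansion rule. At such a stage $j$, choose $S_j$ in the basic set so that $f_{j-1}$ is one-to-one on $\Omega(S_j)$. By Theorem 4.2, Lemma 4.1, and (5.1), the final function has a dense set of simplices from which the method fails without meeting a tie.

Let $O_m$ be the interior of the set of simplices for which $\|b_n(S)-v^*\|>m\epsilon_n$ for some $n\ge m$. A failing run stays a positive distance from $v^*$, so it satisfies this inequality for large $n$. If it meets no ties, nearby simplices take the same first $n$ steps and satisfy the inequality too. Hence every $O_m$ is open and dense. No simplex in $\bigcap_mO_m$ has $\|b_n(S)-v^*\|=O(\epsilon_n)$. ∎

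## 7. Conclusions.

One smooth strictly convex function of two variables can make the standard Nelder–Mead method fail from every member of a prescribed countable family of nondegenerate simplices. In exact arithmetic, therefore, no fixed list of initial simplices, even an infinite one, is certain to contain a successful start for every such function. Nor is it enough to restart finitely many times from rational simplices. A condition on the start which guaranteed success for the function constructed from the rational simplices could not hold on any nonempty open set.

The results have some limits. The function is obtained by an existence argument, and its Hessian is singular at the minimizer. The diverted runs converge to nonstationary points, but a run which was already failing when its turn came is only shown to stay above the minimum. The theorems do not treat rounding errors or infinitely many restarts, and they do not determine the Lebesgue measure of the failing set. Whether a smooth strictly convex function of two variables can cause failure from a set of simplices of positive measure is not settled here.

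## REFERENCES

[1] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[2] A. Galántai, *Convergence of the Nelder–Mead method*, Numer. Algorithms, 90 (2022), pp. 1043–1072.

[3] C. T. Kelley, *Detection and remediation of stagnation in the Nelder–Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55.

[4] J. C. Lagarias, B. Poonen, and M. H. Wright, *Convergence of the restricted Nelder–Mead algorithm in two dimensions*, SIAM J. Optim., 22 (2012), pp. 501–532.

[5] J. C. Lagarias, J. A. Reeds, M. H. Wright, and P. E. Wright, *Convergence properties of the Nelder–Mead simplex method in low dimensions*, SIAM J. Optim., 9 (1998), pp. 112–147.

[6] K. I. M. McKinnon, *Convergence of the Nelder–Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

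[7] J. A. Nelder and R. Mead, *A simplex method for function minimization*, Comput. J., 7 (1965), pp. 308–313.

[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[9] M. H. Wright, *Nelder, Mead, and the other simplex method*, Doc. Math., Extra Volume ISMP (2012), pp. 271–276.
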